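# Computational Complexity of Approximation of Functions of Locally Few Variables in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wojtaszczyk showed that a function on $[0,1]^N$ which is uniformly close to a smooth function of $\ell$ unknown variables can be approximated from $C(\ell)(L+1)^\ell\ln N$ point values, and asked for a feasible algorithm. We give one whose running time is almost linear in $N$. Our main result lets the important variables change from point to point. Suppose that $g\in C^1([0,1]^N)$ is 1-Lipschitz for the maximum norm, and that at every point the moduli of all but $\ell$ partial derivatives add up to at most $\sigma$. We construct a randomized non-adaptive algorithm which uses $(2\ell L)^{C\ell}\ln N$ point values and $(2\ell L)^{C\ell}N\ln N$ operations. With probability at least $7/8$ it approximates $g$ uniformly within $4\sigma+6/L$. For large $L\ge\ell$ the exponent is optimal up to the absolute constant $C$, which is large. The reconstruction is a max–min formula justified by the Lefschetz fixed point argument.

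## 1 Introduction

Uniform approximation of a general Lipschitz function of $N$ variables requires a number of point values exponential in $N$. DeVore, Petrova and Wojtaszczyk [4] showed that this cost disappears when the function is close to a function of $\ell$ unknown variables. Wojtaszczyk [16] reduced the number of non-adaptively chosen points to $C(\ell)(L+1)^\ell\ln N$, where $h=1/L$ is the mesh size. His reconstruction searches through all $\ell$-element sets of variables, and he singled out a feasible reconstruction as the basic remaining problem.

The model has another limitation: the same $\ell$ variables must serve on the whole cube. In applications one variable often decides which of the others matter. For example, if the smooth functions $\psi_j$ have disjoint supports, then $\sum_j\psi_j(x_1)x_{j+1}$ may depend on all the variables, although at most two partial derivatives are non-zero at any point. The local measure of dependence on $\ell$ variables is

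$$\sigma_\ell(g)=\max_x\ \min_{\#S\le\ell}\ \sum_{i\notin S}|\partial_ig(x)|. \tag{1.1}$$

The set $S$ may vary with $x$ in an arbitrary way.

We give algorithms for both models. The table compares the bounds.

| Variables | Point values | Operations | Error |
|---|---|---|---|
| Fixed, [16] | $C(\ell)(L+1)^\ell\ln N$ | search over $\binom N\ell$ sets | $(13C_0+1)\epsilon+\lvert g\rvert_{\mathcal A^s}h^s$ |
| Fixed, Theorem 4.2 | $C(\ell)(L+1)^\ell\ln N$ | $C(\ell)((L+1)^\ell+N)\ln N$ | $(13C_0+1)\epsilon+\lvert g\rvert_{\mathcal A^s}h^s$ |
| Moving, Theorem 5.4 | $(2\ell L)^{C\ell}\ln N$ | $(2\ell L)^{C\ell}N\ln N$ | $4\sigma_\ell(g)+6h$ |

The first two rows concern deterministic algorithms for functions within $\epsilon$ of a function $g\in\mathcal A^s$ of $\ell$ variables (see Section 3). The second row solves the problem from [16].

The last row is our main result. It assumes that $g$ is $C^1$ and 1-Lipschitz for the maximum norm, and it allows errors up to $h/(32\ell)$ in the values. The algorithm is randomized and succeeds with probability at least $7/8$. No modulus of continuity of $\nabla g$ enters the bounds. Each value of the output costs $(2\ell L)^{C\ell}$ operations.

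Because the constant in front of $\sigma_\ell$ is absolute, we can let $\ell$ grow. Suppose that at every point the $j$-th largest partial derivative of a $C^1$ function is at most $j^{-1-r}$ in modulus. Then uniform error $\varepsilon$ is reached in time $\exp(C_r\varepsilon^{-1/r}\ln(1/\varepsilon))N\ln N$ (Corollary 5.5). For small $\varepsilon$ and large $N$, every algorithm needs $\exp(c_r\varepsilon^{-1/r})$ values. Thus the running time matches the information bound in $\varepsilon$ up to a logarithm in the exponent.

The main difficulty is to compute $g(x)$ from values at points which differ from a base point in few coordinates. A rule which changes a few coordinates at a time may lose $\sigma_\ell(g)$ at each step. We instead obtain $g(x)$ as the value of a single game, in which continuous strategies are replaced by chain maps. The value is then computable by Gaussian elimination. A second estimate, on oscillation along random faces of the cube, lets us play this game in a dimension independent of $N$.

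Sparse and compressible gradients with varying support are used in derivative-free optimization [3], where one seeks a minimizer or a stationary point. Schnass and Vybíral [13] identify fixed variables by a randomized method under extra conditions on $g$. Austin [1] proved that Lipschitz functions are close in $L_1$ to functions of few variables, and observed that this fails in the uniform norm.

We use several known ideas. Lemma 3.1 is related to the work of Wells [15] and Hájek [8] on smooth functions on $c_0$. Boolean functions of low sensitivity can be computed from a Hamming ball by a majority rule [6], and Proposition 3.2 takes the place of that rule. Selecting a value by means of a homology class is familiar from [14]. Proposition 3.4 uses Herbst's argument [10]. The tree in Section 5 is modelled on switching lemmas [9, 7]. Voting over partitions and testing binary digits are standard in learning and sparse recovery [2, 5].

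Sections 2 and 3 contain the combinatorial and analytic tools. Section 4 treats fixed variables and Section 5 moving variables. Lower estimates and open problems are in Section 6.

### 1.1 Notation

Throughout, $1\le\ell\le N$, $N\ge2$ and $L\ge1$ are integers. We put $h=1/L$, $k=2\ell$, $\mathcal L=\{0,h,\dots,1\}$ and $[N]=\{1,\dots,N\}$. A vector is *$j$-sparse* if it has at most $j$ non-zero coordinates. The vector $\chi_Ax$ agrees with $x$ on $A$ and vanishes elsewhere, and $\mathbf 1=(1,\dots,1)$.

Norms of functions are uniform norms. Lipschitz constants refer to the maximum norm, so $\operatorname{Lip}g=\max\|\nabla g\|_1$ for $g\in C^1$. Integrals are over the unit cube. The letter $C$ denotes absolute constants. An arithmetic operation, a comparison, a table look-up and a random draw each count as one operation.

## 2 Combinatorial background

We regard a map $\pi:[N]\to[B]$ as a partition of $[N]$ into classes.

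**Lemma 2.1.** *There are $\ell\le B\le C(\ell)$, $p\le C(\ell)\ln N$ and maps $\pi_1,\dots,\pi_p:[N]\to[B]$ such that any two distinct elements share a class for at most $p/(8\ell^3)$ of the maps. They can be computed in $C(\ell)N\ln N$ operations.*

*Proof.* Porat and Rothschild [12] construct, in $O(pB^a)$ operations, a linear code in $\mathbb F_B^p$ of dimension $a$ and relative distance at least $\Delta$. Their conditions are $0<\Delta<1-1/B$ and $a\le(1-H_B(\Delta))p$, where $H_B$ is the $B$-ary entropy. Take a prime $B\in(8\ell^3,16\ell^3]$, $\Delta=1-1/(8\ell^3)$ and $a=\lceil\log_BN\rceil$. Assign distinct codewords to the elements of $[N]$. ∎

Now let $B$ be arbitrary, and let $X$ be the set of $k$-sparse points of $[0,1]^B$. It is a cubical complex. Its cells are products of points of $\mathcal L$ and intervals between consecutive points of $\mathcal L$, with at most $k$ factors different from $\{0\}$. There are at most $(2BL+1)^k$ cells. Let $v_c$ be the lowest vertex of the cell $c$.

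We use cellular chains with coefficients in $\mathbb F_2$. A linear map $a$ on the chains of $X$ is *admissible* if it preserves dimension, commutes with the boundary, and sends each vertex to a sum of an odd number of vertices. We write $a_{c,c'}$ for the coefficient of $c$ in $a(c')$. Admissibility is a system of linear equations in these coefficients.

**Lemma 2.2.** *If $a$ and $b$ are admissible, there are cells $c,c'$ with $a_{c,c'}=b_{c',c}=1$.*

*Proof.* The set $X$ is star-shaped, so its only non-zero homology is $H_0=\mathbb F_2$. The map $ab$ acts on it as the identity. By the Hopf trace formula [11, §22], the alternating sum of the traces of a chain map equals the corresponding sum on homology. Hence $\sum_{c,c'}a_{c,c'}b_{c',c}=1$ in $\mathbb F_2$. ∎

**Lemma 2.3.** *For every continuous $\alpha:X\to X$ there is an admissible $a$ with the following property. If $a_{c,c'}=1$, then $\|v_c-\alpha(t)\|_\infty\le2h$ for some $t\in c'$.*

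*Proof.* Subdivide $X$ by a grid so fine that $\alpha(d)$ has diameter less than $h$ for each small cell $d$. Let $\Gamma(d)$ be the intersection of $X$ with the smallest box which has vertices in $\mathcal L^B$ and contains $\alpha(d)$. The edges of this box have length at most $2h$.

The set $\Gamma(d)$ is a non-empty subcomplex of $X$ and increases with $d$. It is star-shaped about the lowest vertex of the box, because lowering coordinates preserves sparsity.

We assign to each small cell $d$ a chain in $\Gamma(d)$, by induction on dimension. To a vertex we assign any vertex of $\Gamma(d)$. For a cell of positive dimension, the chain already assigned to its boundary is a reduced cycle in $\Gamma(d)$. It therefore bounds a chain there, which we assign to $d$.

Finally, let $a(c')$ be the sum of the chains assigned to the small cells $d\subset c'$ with $\dim d=\dim c'$. This map is admissible. If $a_{c,c'}=1$, then $c\subset\Gamma(d)$ for one such $d$, and any $t\in d$ will do. ∎

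## 3 Approximation background

For fixed variables we use the setting of [4, 16]. We are given linear operators $A_h$ from functions on $\mathcal L^\ell$ to $C([0,1]^\ell)$, with norms at most $C_0$. They reproduce constants and commute with permutations of the variables. If a function depends only on some of the variables, so does its image. The class $\mathcal A^s$ consists of the continuous $g$ for which

$$|g|_{\mathcal A^s}=\sup_hh^{-s}\|g-A_hg\|<\infty.$$

For a sequence $J=(j_1,\dots,j_\ell)$ of distinct indices we put $I_Jg(x)=g(x_{j_1},\dots,x_{j_\ell})$.

The rest of this section concerns moving variables. Let $g\in C^1([0,1]^N)$, $x,y\in[0,1]^N$ and $\rho:[N]\to[B]$. For $u\in[0,1]^B$ put

$$w(u)_i=y_i+u_{\rho(i)}(x_i-y_i),\qquad \phi(u)=g(w(u)). \tag{3.1}$$

Then $\phi(\mathbf 1)=g(x)$ and $|\partial_j\phi(u)|\le\sum_{\rho(i)=j}|\partial_ig(w(u))|$. Hence $\operatorname{Lip}\phi\le\operatorname{Lip}g$ and $\sigma_\ell(\phi)\le\sigma_\ell(g)$.

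For $s,t\in[0,1]^B$ define $s*t$ by $(s*t)_i=s_i+t_i-s_it_i$. This operation is commutative and 1-Lipschitz in each argument, and $\mathbf 1*t=\mathbf 1$.

**Lemma 3.1.** *Let $\phi\in C^1([0,1]^B)$ and $\eta>0$. There is a continuous $\alpha:[0,1]^B\to X$ such that*

$$|\phi(\alpha(t)*t)-\phi(\mathbf 1)|\le2\sigma_\ell(\phi)+\eta\quad\text{for all }t.$$

*Proof.* Let $V=\{\xi\in[0,1]^B:\sum_i(1-\xi_i)\le\ell\}$ and fix $\delta>0$. For a point $u$, let $\xi(u)$ minimize

$$\sum_i\xi_i|\partial_i\phi(u)|+\delta\|\xi\|_2^2$$

over $V$. This minimizer is the Euclidean projection onto $V$ of a continuous function of $u$, so it is continuous. Comparison with the indicator of the complement of a best set in (1.1) gives

$$\sum_i\xi_i(u)|\partial_i\phi(u)|\le\sigma_\ell(\phi)+\delta B.$$

Fix a large integer $M$. Starting from $s^0=\mathbf 1$, put

$$u^n=s^n*t,\qquad s^{n+1}_i=\max\{0,\ s^n_i-\xi_i(u^n)/M\}.$$

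Define $\alpha(t)=s^{2M}$, which is continuous in $t$.

If $\alpha(t)_i>0$, then $\sum_{n<2M}\xi_i(u^n)<M$, and so $\sum_{n<2M}(1-\xi_i(u^n))>M$. The total of the latter sums over all $i$ is at most $2M\ell$. Thus $\alpha(t)$ is $k$-sparse.

Moreover $|u^{n+1}_i-u^n_i|\le\xi_i(u^n)/M$. If $\omega$ is the modulus of continuity of $\nabla\phi$, from the maximum norm to the $\ell_1$ norm, then

$$|\phi(u^{n+1})-\phi(u^n)|\le\big(\sigma_\ell(\phi)+\delta B+\omega(1/M)\big)/M.$$

Sum over $n<2M$, and choose $\delta$ small and $M$ large. ∎

We can now write down the reconstruction formula. For a function $D$ on the $2k$-sparse points of $[0,1]^B$ put

$$\Phi(D)=\max_{b\ \mathrm{admissible}}\ \min\{D(v_c*v_{c'}):b_{c,c'}=1\}. \tag{3.2}$$

**Proposition 3.2.** *Let $\phi\in C^1([0,1]^B)$ with $\operatorname{Lip}\phi\le1$, and let $|D-\phi|\le\delta$ on the $2k$-sparse points. Then*

$$|\Phi(D)-\phi(\mathbf 1)|\le2\sigma_\ell(\phi)+3h+\delta.$$

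*The number $\Phi(D)$ can be computed with $(2BL+1)^{Ck}$ operations and evaluations of $D$.*

*Proof.* Take $\alpha$ from Lemma 3.1, restrict it to $X$, and take $a$ from Lemma 2.3. If $a_{c,c'}=1$, then $v_c*v_{c'}$ is within $3h$ of $\alpha(t)*t$ for some $t$. Therefore

$$|D(v_c*v_{c'})-\phi(\mathbf 1)|\le E:=2\sigma_\ell(\phi)+3h+\delta+\eta. \tag{3.3}$$

The choice $b=a$ in (3.2) shows that $\Phi(D)\ge\phi(\mathbf 1)-E$.

For any admissible $b$, Lemma 2.2 gives cells with $b_{c',c}=a_{c,c'}=1$. Since $v_{c'}*v_c=v_c*v_{c'}$, (3.3) bounds the minimum in (3.2) by $\phi(\mathbf 1)+E$. Letting $\eta\to0$ proves the estimate.

The inequality $\Phi(D)\ge\tau$ holds exactly when some admissible $b$ has $b_{c,c'}=0$ for all pairs with $D(v_c*v_{c'})<\tau$. This is a linear system over $\mathbb F_2$ with at most $(2BL+1)^{2k}$ unknowns. We test it for each value $\tau$ in the table $D(v_c*v_{c'})$. ∎

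Our second tool needs only the Lipschitz condition. For $R\subset[N]$, the *$R$-face through $y$* is the set of points agreeing with $y$ outside $R$. Let $M_RF(y)$ and $m_RF(y)$ be the maximum and minimum of $F$ on this face, and put $\operatorname{osc}_RF=M_RF-m_RF$. Let $M^{(j)}F(y)$ be the maximum of $F$ over the points differing from $y$ in at most $j$ coordinates. A *$\theta$-random set* contains each index independently with probability $\theta$.

**Lemma 3.3.** *Let $F>0$, and let $\ln F$ be $\Lambda$-Lipschitz with $\Lambda\ge1$. Then*

*(i) $\int M^{(j)}F\le(1+\Lambda)^j\int F$;*

*(ii) if $R$ is $\theta$-random and $\theta\Lambda\le1/2$, then $\mathbb E\int\operatorname{osc}_RF\le5\theta\Lambda\int F$.*

*Proof.* The oscillation on a line is at most the variation on that line, and $\|\nabla F\|_1\le\Lambda F$ almost everywhere. So

$$\sum_i\int\operatorname{osc}_{\{i\}}F\le\int\|\nabla F\|_1\le\Lambda\int F. \tag{3.4}$$

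The functions $M^{(1)}F$, $M_RF$ and $m_RF$ also have $\Lambda$-Lipschitz logarithms. Since $M^{(1)}F\le F+\sum_i\operatorname{osc}_{\{i\}}F$, part (i) follows by iteration.

For (ii), put $G(\theta)=\mathbb E\int M_RF$. Differentiating this polynomial and applying (3.4) to $M_RF$ gives

$$G'(\theta)=\frac1{1-\theta}\sum_i\mathbb E\int\big(M_{R\cup\{i\}}F-M_RF\big)\le\frac{\Lambda G(\theta)}{1-\theta}.$$

Thus $G(\theta)\le e^{2\theta\Lambda}\int F$ for $\theta\le1/2$. The same computation for minima gives $\mathbb E\int m_RF\ge e^{-2\theta\Lambda}\int F$. Finally, $e^x-e^{-x}\le5x/2$ on $[0,1]$. ∎

**Proposition 3.4.** *Let $g$ be 1-Lipschitz, $m\ge1$ an integer, $0<\kappa\le1$ and $\theta=10^{-5}(\kappa/m)^4$. Put $q(y)=\mathbb E\operatorname{osc}_Rg(y)$, where $R$ is $\theta$-random. For a uniformly random $y$ we have $M^{(m)}q(y)\le\kappa$ with probability at least $9/10$.*

*Proof.* After adding a constant we have $1\le g\le2$. Put $\beta=(5m/\kappa)^2$, so that $\theta=1/(160\beta^2)$, and let $F=e^{\beta q}$. The function $q$ is 2-Lipschitz. Hence $\ln F$ is $2\beta$-Lipschitz and $\ln(Fg)$ is $3\beta$-Lipschitz.

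For $y',y''$ in the $R$-face through $y$,

$$F(y)\big(g(y')-g(y'')\big)=(Fg)(y')-(Fg)(y'')+g(y')\big(F(y)-F(y')\big)+g(y'')\big(F(y'')-F(y)\big).$$

So $F\operatorname{osc}_Rg\le\operatorname{osc}_R(Fg)+4\operatorname{osc}_RF$. Lemma 3.3(ii) now gives $\int Fq\le70\theta\beta\int F$.

The function $t\mapsto\ln\int e^{tq}$ is convex and vanishes at $0$. Therefore

$$\ln\int F\le\beta\,\frac{\int Fq}{\int F}\le70\theta\beta^2\le1.$$

By Lemma 3.3(i) and Markov's inequality, with probability at least $9/10$,

$$\beta M^{(m)}q(y)\le\ln(10e)+m\ln(1+2\beta)\le5m\sqrt\beta=\beta\kappa.\qquad∎$$

## 4 Fixed variables

Here $\|f-\tilde g\|\le\epsilon$, where $\tilde g=I_Jg$ and $g\in\mathcal A^s$. The algorithm knows none of $J$, $g$ and $\epsilon$.

Take $\pi_1,\dots,\pi_p$ from Lemma 2.1. The *base points* are the points $u\circ\pi_r$, where $r\le p$ and $u\in\mathcal L^B$ is $\ell$-sparse. We refer to each by the pair $(r,u)$. There are at most $p\binom B\ell(L+1)^\ell$ of them.

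For each $r$, choose an $\ell$-element set $V_r\subset[B]$ which minimizes

$$\max_u\big|f(u\circ\pi_r)-f((\chi_{V_r}u)\circ\pi_r)\big|. \tag{4.1}$$

Let $W$ be the set of indices $i$ such that $\pi_r(i)\in V_r$ for at least $p/(2\ell)$ values of $r$.

**Lemma 4.1.** *We have $\#W<4\ell^2$, and $|\tilde g(v)-\tilde g(\chi_{W'}v)|\le8\epsilon$ for all $v\in\mathcal L^N$ and all $W'\supset W$.*

*Proof.* To $i\in W$ associate the set of pairs $(r,\pi_r(i))$ with $\pi_r(i)\in V_r$. These sets have at least $p/(2\ell)$ elements, and their pairwise intersections have at most $p/(8\ell^3)$. The union of $4\ell^2$ of them would have more than $2\ell p-\ell p=\ell p$ elements. Only $\ell p$ pairs are available, so $\#W<4\ell^2$.

Put $J_r=\{j\in J:\pi_r(j)\in V_r\}$. The map $\pi_r$ fails to be injective on $J$ for at most $p/16$ values of $r$. Also, $J_r\not\subset W$ for at most $p/2$ values. Fix an $r$ for which neither happens.

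The set $\pi_r(J)$ makes (4.1) at most $2\epsilon$, so $V_r$ does too. Taking $u$ supported on $\pi_r(J)$ with $u_{\pi_r(j)}=v_j$, we get

$$|\tilde g(v)-\tilde g(\chi_{J_r}v)|\le4\epsilon\quad\text{for all }v\in\mathcal L^N.$$

Apply this to both $v$ and $\chi_{W'}v$, and use $J_r\subset W'$. ∎

If necessary, enlarge $W$ to $\ell$ elements. Let $v\in\mathcal L^N$ be $\ell$-sparse and supported in $W$. For each $\pi_r$ which is injective on the support of $v$, define $u$ by $u_{\pi_r(i)}=v_i$ on that support and by zero elsewhere, and record $f(u\circ\pi_r)$. For the other maps record $0$. Let $\psi(v)$ be the median of the $p$ records.

At least $3p/4$ of the maps are injective on the union of $J$ and the support of $v$. For these, $u\circ\pi_r$ agrees with $v$ on $J$. Hence

$$|\psi(v)-\tilde g(v)|\le\epsilon. \tag{4.2}$$

Choose an $\ell$-element set $J'\subset W$ which minimizes $\max_v|\psi(v)-\psi(\chi_{J'}v)|$, where $v$ ranges over the vectors just considered. Define

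$$\hat f=I_{J'}A_h(\psi|\mathcal L^{J'}). \tag{4.3}$$

**Theorem 4.2.** *If $\|f-I_Jg\|\le\epsilon$ with $g\in\mathcal A^s$, then the function (4.3) satisfies*

$$\|f-\hat f\|\le(13C_0+1)\epsilon+|g|_{\mathcal A^s}h^s.$$

*The algorithm is deterministic and uses $C(\ell)(L+1)^\ell\ln N$ non-adaptive point values. It takes $C(\ell)((L+1)^\ell+N)\ln N$ operations and one application of $A_h$.*

*Proof.* By (4.2), any candidate for $J'$ containing $J\cap W$ gives a maximum at most $2\epsilon$. Applying (4.2) again, with the vector $\chi_{J\cap W}v$, we get

$$|\tilde g(\chi_Wv)-\tilde g(\chi_{J'}v)|\le4\epsilon\quad\text{for all }v\in\mathcal L^N.$$

With Lemma 4.1 this gives $|\tilde g(v)-\tilde g(\chi_{J'}v)|\le12\epsilon$.

Order $J$ and $J'$ so that their $\nu$ common elements come first, in the same order. Put $g_1(t)=g(t_1,\dots,t_\nu,0,\dots,0)$. On $\mathcal L^\ell$ we have $|g-g_1|\le12\epsilon$, and $\psi|\mathcal L^{J'}$ is within $\epsilon$ of $g_1$. Since $A_hg_1$ depends only on the first $\nu$ variables, $I_JA_hg_1=I_{J'}A_hg_1$. Therefore

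$$\|f-\hat f\|\le\epsilon+\|g-A_hg\|+12C_0\epsilon+C_0\epsilon.$$

Finding $W$ from the sets $V_r$ takes $C(\ell)Np$ operations. Both searches range over $C(\ell)$ sets. With linear-time medians, the remaining work is $C(\ell)p(L+1)^\ell$. ∎

## 5 Moving variables

Now let $g\in C^1([0,1]^N)$ with $\operatorname{Lip}g\le1$, and write $\sigma=\sigma_\ell(g)$. We observe a fixed function $f$ with $\|f-g\|\le h/(32\ell)$. Put

$$m=5k,\qquad\lambda=\frac hk,\qquad\kappa=\frac\lambda{80(k+1)},\qquad K=10^5m^5\kappa^{-4},\qquad B=K^8.$$

Then $\|f-g\|\le\lambda/16$, and $K$ is an integer bounded by $(2\ell L)^C$. The number $\theta$ of Proposition 3.4 equals $m/K$.

We draw the following objects uniformly and independently:

- a point $y\in[0,1]^N$;
- a map $\rho:[N]\to[B]$;
- for each $\nu=0,\dots,4k-1$, a family of $K$ maps $\pi:[N]\to[K]$, called the maps of *generation $\nu$*.

We call $y$ *good* if the conclusion of Proposition 3.4 holds. This has probability at least $9/10$.

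Label each index $i$ by the $\lceil\log_2N\rceil$ binary digits of $i-1$. Let $\pi$ be one of our maps into $[K]$, let $V\subset[K]$ have at most $m$ elements, and let $u\in\mathcal L^V$. Define $P_\pi(u)$ by

$$P_\pi(u)_i=u_{\pi(i)}\ \text{ if }\pi(i)\in V,\qquad P_\pi(u)_i=y_i\ \text{ otherwise}.$$

For $a\in V$ and a digit position $b$, obtain $P_\pi(u,a,b)$ from $P_\pi(u)$ by resetting to $y_i$ every coordinate $i\in\pi^{-1}(a)$ whose $b$-th digit is 1.

All these points form the set of *base points*. It does not depend on $f$, and its size is at most

$$4kK\cdot K^{2m}\big(1+m\lceil\log_2N\rceil\big)\le K^{3m}\lceil\log_2N\rceil. \tag{5.1}$$

For $T\subset[N]$ and $z\in\mathcal L^T$, let $y[z]$ be $y$ with its coordinates in $T$ replaced by $z$. Call a set $S\subset[N]\setminus T$ with $1\le\#S\le k$ *essential at $z$* if there is $e\in\mathcal L^S$ such that

$$\big|g(y[z,e])-g\big(y[z,\,e|(S\setminus\{j\})]\big)\big|>\lambda\quad\text{for every }j\in S. \tag{5.2}$$

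**Lemma 5.1.** *If $R$ contains no set essential at $z$, then $|g(w)-g(y[z])|\le2\sigma+3h/2$ for every $w$ in the $(R\setminus T)$-face through $y[z]$.*

*Proof.* Form the function (3.1) with the points $w$ and $y[z]$ and the identity map. Apply Lemma 3.1 with $t=0$. We obtain a point which differs from $y[z]$ only on a set $S\subset R\setminus T$ with $\#S\le k$, and at which $g$ is within $2\sigma+\eta$ of $g(w)$.

Round its coordinates in $S$ to $\mathcal L$. This changes $g$ by at most $h/2$. If $S$ is non-empty, it is not essential, so some coordinate can be reset to its value in $y$ at a cost of at most $\lambda$. Repeating this, we reach $y[z]$ at a total cost of at most $k\lambda=h$. Let $\eta\to0$. ∎

Given $z\in\mathcal L^T$ with $\#T<4k$, each map $\pi$ produces a *guess* for $g(y[z])$ and a *list* of sets. If $\pi$ is not injective on $T$, the guess is $0$ and the list is empty. Otherwise define $u_z$ on $\pi(T)$ by $u_z(\pi(i))=z_i$. The guess is $f(P_\pi(u_z))$.

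To form the list, run through all $V\subset[K]\setminus\pi(T)$ with $1\le\#V\le k$, and all extensions $u$ of $u_z$ by values from $\mathcal L$ on $V$. For $a\in V$, let $j_a$ be the index whose $b$-th digit is 1 exactly when

$$|f(P_\pi(u))-f(P_\pi(u,a,b))|>\lambda/2.$$

If $j_a\in[N]$ and $\pi(j_a)=a$ for all $a\in V$, put $\{j_a:a\in V\}$ on the list. Every listed set is disjoint from $T$, and at most $(K(L+1))^i$ listed sets have size $i$.

**Lemma 5.2.** *Fix a good $y$ and $z\in\mathcal L^T$ with $\#T<4k$, and let $\pi$ be uniformly random. With probability at least $4/5$ the guess is within $\lambda$ of $g(y[z])$. Each set essential at $z$ is listed with probability at least $4/5$.*

*Proof.* Let $S$ be essential, with $e$ as in (5.2), and put $U=T\cup S$. The map $\pi$ fails to be injective on $U$ with probability at most $m^2/K\le1/10$.

Condition on an injective restriction $\pi|U$, and put $R=\pi^{-1}(\pi(U))\setminus U$. Each index outside $U$ belongs to $R$ independently, with probability at most $m/K=\theta$.

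The at most $k+1$ points in (5.2) differ from $y$ in at most $m$ coordinates. Since $y$ is good, Markov's inequality shows that $\operatorname{osc}_Rg\le\lambda/8$ at all of them, except with probability $(k+1)8\kappa/\lambda=1/10$.

Suppose this holds. Extend $u_z$ by $u(\pi(j))=e_j$ for $j\in S$. Then $P_\pi(u)$ lies in the $R$-face through $y[z,e]$. Fix $j\in S$ and a digit position $b$.

- If the $b$-th digit of $j$ is 0, then $P_\pi(u,\pi(j),b)$ lies in the same face. The two values of $f$ differ by at most $\lambda/8+2\lambda/16<\lambda/2$.
- If that digit is 1, the point lies in the $R$-face through $y[z,e|(S\setminus\{j\})]$. The two values differ by more than $\lambda-2\lambda/8-2\lambda/16>\lambda/2$.

All digits are thus read correctly, and $S$ is listed. The same argument with $S=\emptyset$ shows that the guess has error at most $3\lambda/16$ with probability at least $4/5$. ∎

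We now build a tree whose nodes carry assignments $z\in\mathcal L^T$. The root has $T=\emptyset$. A node with $\#T\ge4k$ is called *terminal* and is not processed.

A non-terminal node of depth $\nu$ is processed with the $K$ maps of generation $\nu$. Its *value* is the median of their guesses, and its *list* is the union of their lists. Its children are the assignments $(z,e)$, for all listed $S$ and all $e\in\mathcal L^S$. Each step enlarges $T$, so non-terminal nodes have depth less than $4k$. All nodes have $\#T<m$.

A node has at most $(K^2(L+1)^2)^i$ children which add $i$ coordinates. An integer $t$ has at most $2^t$ representations as an ordered sum of positive integers, and $2(L+1)^2\le K$. Hence

$$\text{there are at most }K^{3t}\text{ nodes with }\#T=t. \tag{5.3}$$

In particular, the tree has at most $K^{3m}$ nodes.

**Lemma 5.3.** *With probability at least $7/8$ the following hold.*

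*(i) At every non-terminal node $z$, the value is within $\lambda$ of $g(y[z])$ and the list contains all sets essential at $z$.*

*(ii) Every terminal node satisfies $\#\rho(T)>2k$.*

*Proof.* Fix a good $y$. The nodes of depth $\nu$ are determined by the earlier generations, so Lemma 5.2 applies to each of them conditionally.

A single list has at most $kK^{2k}$ members and contains each essential set with probability at least $4/5$. So a node has at most $2kK^{2k}$ essential sets. Each is missed by all $K$ maps with probability at most $5^{-K}$.

By Hoeffding's inequality, the median has error greater than $\lambda$ with probability at most $e^{-K/6}$. Thus, given a good $y$, (i) fails with probability at most

$$K^{3m}(2kK^{2k}+1)e^{-K/6}\le K^{4m}e^{-K/6}<1/100.$$

Here we used $K\ge10^5m^5$.

The map $\rho$ is independent of the tree. If $\#T=t\ge4k$, then

$$\mathbb P(\#\rho(T)\le2k)\le B^{2k}(2k/B)^t\le(2k/K^4)^t.$$

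By (5.3), (ii) fails with probability at most $\sum_{t\ge4k}(2k/K)^t<1/100$. Adding the probability that $y$ is not good proves the lemma. ∎

It remains to define $\hat f(x)$. Let $w(u)$ and $\phi$ be given by (3.1), with our $y$ and $\rho$. For a $2k$-sparse $u\in[0,1]^B$ put $R=\rho^{-1}(\operatorname{supp}u)$, and walk down the tree from the root as follows.

If the current list contains a subset of $R$, take the first such set $S$. Pass to the child obtained by rounding $w(u)|S$ to $\mathcal L^S$. If there is no such set, stop, and let $D_x(u)$ be the value of the current node. If a terminal node is reached, put $D_x(u)=0$. Finally, with $\Phi$ as in (3.2), define

$$\hat f(x)=\Phi(D_x). \tag{5.4}$$

**Theorem 5.4.** *Let $g\in C^1([0,1]^N)$ with $\operatorname{Lip}g\le1$, and let $\|f-g\|\le h/(32\ell)$. With probability at least $7/8$, the function (5.4) satisfies*

$$\|f-\hat f\|\le4\sigma_\ell(g)+6h.$$

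*The algorithm uses at most $(2\ell L)^{C\ell}\ln N$ point values, chosen randomly and non-adaptively. Writing down the points and building the tree takes $(2\ell L)^{C\ell}N\ln N$ operations. After that, each value of $\hat f$ takes $(2\ell L)^{C\ell}$ operations.*

*Proof.* Assume that (i) and (ii) of Lemma 5.3 hold. Neither involves $x$. Fix any $x$ and any $2k$-sparse $u$.

Along the walk we have $T\subset R$, so $\#\rho(T)\le2k$. By (ii), the walk stops at a non-terminal node $z$. By (i), $R$ contains no set essential at $z$.

Round the coordinates of $w(u)$ in $T$ as in the walk. This changes $g$ by at most $h/2$ and gives a point of the $(R\setminus T)$-face through $y[z]$. Lemma 5.1 and (i) give

$$|D_x(u)-\phi(u)|\le h/2+(2\sigma+3h/2)+\lambda\le2\sigma+5h/2.$$

We have $\operatorname{Lip}\phi\le1$, $\sigma_\ell(\phi)\le\sigma$ and $\phi(\mathbf 1)=g(x)$. Proposition 3.2 therefore yields

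$$|\hat f(x)-g(x)|\le4\sigma+11h/2.$$

Adding $\|f-g\|$ proves the error bound.

The number of points is bounded in (5.1), and each is written down in $O(N)$ operations. There are at most $K^{3m}$ nodes, and processing one takes $K^{C\ell}\ln N$ operations. A walk takes $K^{C\ell}$ operations and reads only coordinates of $x$ which occur in the tree. Since $B=K^8$, the computation in Proposition 3.2 also takes $K^{C\ell}$ operations. ∎

**Corollary 5.5.** *Let $r>0$ and $0<\varepsilon\le1/2$, and put $Q=\exp(C_r\varepsilon^{-1/r}\ln(1/\varepsilon))$. Suppose that $g\in C^1([0,1]^N)$ and that, at every point and for every $j$, the $j$-th largest of the numbers $|\partial_ig|$ is at most $j^{-1-r}$. Then, with probability at least $7/8$, $Q\ln N$ non-adaptive values of $g$ and $QN\ln N$ operations give $\hat g$ with $\|g-\hat g\|\le\varepsilon$. Each value of $\hat g$ takes $Q$ operations.*

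*Proof.* We have $\operatorname{Lip}g\le1+1/r$ and $\sigma_\ell(g)\le\ell^{-r}/r$. Apply Theorem 5.4 to $g/(1+1/r)$, with

$$\ell=\min\{N,\lceil(8/(r\varepsilon))^{1/r}\rceil\},\qquad L=\lceil12(1+1/r)/\varepsilon\rceil.\qquad∎$$

## 6 Notes and remarks

The lower estimates come from a standard argument. Suppose that a class contains $0$ and $P$ functions which have norm greater than $2\varepsilon$ and are non-zero on disjoint sets. Then any adaptive randomized algorithm which attains error $\varepsilon$ with probability at least $3/4$ needs at least $P/2$ values. Indeed, with fewer values, its run on $0$ visits one of these sets with probability less than $1/2$. With probability greater than $1/4$, that run both succeeds and misses the set. The algorithm then fails on the corresponding function. We apply this three times.

First, divide $[0,1]^\ell$ into $M^\ell$ equal cubes. Slightly smoothed pyramids give a 1-Lipschitz $C^1$ function of height greater than $1/(3M)$ inside each cube. Taking $M=\lfloor L/36\rfloor$, we see that error $6/L$ needs at least $\frac12\lfloor L/36\rfloor^\ell$ values. This holds even when $\sigma_\ell=0$ and the variables are known. So for large $L\ge\ell$, the exponent in Theorem 5.4 is optimal up to a constant factor.

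Second, let $1\le d\le N$. A greedy choice and Hoeffding's inequality give at least $e^{d/8}$ vertices $a\in\{0,1\}^d$ at mutual $\ell_1$ distances at least $d/4$. The functions

$$\frac{d^{-r}}{16}\Big(1-\frac8d\sum_{i\le d}|x_i-a_i|\Big)_+^2$$

are $C^1$ on the cube and are non-zero on disjoint sets. They satisfy the hypothesis of Corollary 5.5. Hence that class requires at least $\frac12e^{d/8}$ values for $d=\lfloor(64\varepsilon)^{-1/r}\rfloor$, provided $1\le d\le N$. Taking $r=0$ and $d=N$ also shows that the Lipschitz condition alone is not enough.

Third, differentiability cannot be dropped. The $2^N$ Lipschitz functions $(1/2-\|x-a\|_\infty)_+$, $a\in\{0,1\}^N$, have 1-sparse gradients almost everywhere. They force an exponential number of values for any error below $1/4$.

Proposition 3.2 also gives a deterministic method with absolute stability constants, at a higher cost in $N$. In (3.1) take $y=0$ and $\rho$ the identity, and let $D(u)$ be the value of $f$ at a lattice point nearest to $w(u)$. For $g\in C^1$ with $\operatorname{Lip}g\le1$ and arbitrary $f$, the error is at most

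$$2\|f-g\|+2\sigma_\ell(g)+4h.$$

This uses at most $(NL+1)^{4\ell}$ values, and $(2NL+1)^{C\ell}$ operations for each $x$.

Theorem 5.4 is a statement about complexity. Its constant $C$ is far too large for practical computation. We do not know whether the exponent $C\ell$ can be replaced by $\ell$, as it is for fixed variables. It is also open whether its bounds can be attained by a deterministic algorithm, or with data errors of order $h$ in place of $h/\ell$. Finally, we do not know whether the logarithm in the exponent of Corollary 5.5 is necessary.
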